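# ON THE SOLUTION SETS OF MULTI-STAGE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

The solution sets of minimax problems with several stages and biaffine payoffs are determined when the strategy sets are simple polytopes, in particular for matrix games. Each of them is already the solution set of a two-stage problem over the same polytopes, and they are exactly the Hausdorff limits of solution sets of one-stage problems. This extends the theorem of Bohnenblust, Karlin and Shapley and of Gale and Sherman from one stage to any number.

Over general polytopes the number of stages needed can grow linearly with the dimension. With concave-convex quadratic payoffs, two stages do not suffice even over simplices.

**1. Introduction.** Let $X$ and $Y$ be nonempty polytopes, and let $f\colon X\times Y\to\mathbf R$ be biaffine, that is, affine in each variable. The first player maximizes $f$ over $X$ and the second minimizes it over $Y$. The saddle points form a product $X_f\times Y_f$ of nonempty polytopes. In Hartung's two-stage problem $\mathscr M_{g/f}$ [7], a second payoff $g$ is then played over $X_f\times Y_f$. This construction can be repeated.

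DEFINITION 1. Given biaffine payoffs $f_1,\dots,f_k$, put $X_0=X$, $Y_0=Y$, and let $X_i\times Y_i$ be the set of saddle points of $f_i$ over $X_{i-1}\times Y_{i-1}$. We call $(X_k,Y_k)$ the *solution pair* of this *$k$-stage problem*. The set of all solution pairs, as the payoffs vary, is denoted by $\mathscr S_k=\mathscr S_k(X,Y)$.

A zero payoff changes nothing, so $\mathscr S_1\subset\mathscr S_2\subset\cdots$. We ask which pairs occur, and whether each further stage produces new ones. The restriction on the payoffs is essential, since the penalty functions of [7, §3] single out any pair of nonempty closed convex subsets in one stage.

If $Y$ is a point, every stage selects a face of $X$, and one stage is enough. With two players, a stage imposes on each of them one inequality for every vertex of the opponent's current set. The number of facets can therefore grow quickly.

For one-stage matrix games, where $X$ and $Y$ are simplices, the answer is due to Bohnenblust, Karlin and Shapley [3] and to Gale and Sherman [5]. Let $F$ and $G$ be the *carriers* of polytopes $P\subset X$ and $Q\subset Y$, that is, the smallest faces containing them. Then $(P,Q)\in\mathscr S_1$ if and only if

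$$\dim F-\dim P=\dim G-\dim Q,$$

$P$ is cut out of $F\cap\operatorname{aff}P$ by at most $\dim Y-\dim G$ inequalities, and $Q$ is cut out of $G\cap\operatorname{aff}Q$ by at most $\dim X-\dim F$ inequalities. Two-stage matrix games occur in Mills' formula for the derivative of the value [9], and longer lists of ranked payoffs are studied by Rass et al. [10]. We know of no earlier description of $\mathscr S_k$ for $k\ge2$.

In §3 we give such a description for all simple polytopes $X,Y$. Together with §4 it shows that in this case

$$\overline{\mathscr S_1}=\mathscr S_2=\mathscr S_3=\cdots,$$

where the bar denotes Hausdorff closure. The second stage does add a great deal: the part played in the classical theorem by the number of facets is taken over by the extension complexity (§5). In §6 we show that without simplicity the number of stages needed can be proportional to $\dim X+\dim Y$, which is the largest possible order. Quadratic payoffs are considered in §7.

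**2. A conservation law.** Inequalities between vectors are meant componentwise. For finite sets $I\subset S$ we regard $\mathbf R^I$ as a coordinate subspace of $\mathbf R^S$, and $\operatorname{pr}_I$ sets the other coordinates to zero. We write $\operatorname{ri}$ for the relative interior and $\operatorname{dir}$ for the direction space of the affine hull.

DEFINITION 2. A *standard polytope* in $\mathbf R^S$ is a bounded set $Z=(z^0+D)\cap\mathbf R^S_+$, where $D$ is a linear subspace and $z^0>0$.

Such a polytope has dimension $\dim D$ and at most $|S|$ facets. Every polytope becomes standard when the slacks of its facet inequalities are used as coordinates.

It is classical to treat games over polyhedra by linear programming duality (Wolfe [11]), and to use the multipliers as auxiliary variables (Martin [8]). The next lemma says that this can be done without increasing the total number of variables.

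LEMMA 1. *Let $Z\subset\mathbf R^S$ and $W\subset\mathbf R^T$ be standard polytopes, $S\cap T=\emptyset$, and let $f$ be biaffine on $Z\times W$. Then there are a partition $S\cup T=S'\cup T'$ and standard polytopes $Z'\subset\mathbf R^{S'}$, $W'\subset\mathbf R^{T'}$ such that $Z_f=\operatorname{pr}_SZ'$, $W_f=\operatorname{pr}_TW'$, and*

$$\dim Z'-\dim W'+|T'|=\dim Z-\dim W+|T|.\tag{2.1}$$

*Proof.* Put $D=\operatorname{dir}Z$ and $E=\operatorname{dir}W$, and write

$$f(z,w)=\langle z,Cw\rangle+\langle c,z\rangle+\langle d,w\rangle+\text{const}.$$

In $\mathbf R^S\times\mathbf R^T$ consider the affine spaces

$$\mathscr A=\{(z,v)\mid z\in\operatorname{aff}Z,\ v-C^*z-d\in E^\perp\},$$
$$\mathscr B=\{(u,w)\mid w\in\operatorname{aff}W,\ u+Cw+c\in D^\perp\}.$$

Their direction spaces are orthogonal and have complementary dimensions. Call them $\Lambda$ and $\Lambda^\perp$. The right side of (2.1) is $\dim\Lambda$.

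By the optimality conditions of linear programming, $(z,w)$ is a saddle point if and only if there are nonnegative vectors $\zeta=(z,v)\in\mathscr A$ and $\omega=(u,w)\in\mathscr B$ with $\langle\zeta,\omega\rangle=0$. Since saddle points exist, both spaces meet the nonnegative orthant.

The strict complementarity theorem of Goldman and Tucker [6] states that two such affine spaces contain nonnegative vectors $\zeta^0,\omega^0$ with $\langle\zeta^0,\omega^0\rangle=0$ and $\zeta^0+\omega^0>0$. Let $S'$ and $T'$ be their supports. Any orthogonal nonnegative pair in $\mathscr A\times\mathscr B$ satisfies

$$0=\langle\zeta-\zeta^0,\omega-\omega^0\rangle=-\langle\zeta,\omega^0\rangle-\langle\zeta^0,\omega\rangle .$$

These pairs therefore form the product of

$$Z'=\mathscr A\cap\mathbf R_+^{S'}\quad\text{and}\quad W'=\mathscr B\cap\mathbf R_+^{T'},$$

and these sets project onto $Z_f$ and $W_f$.

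A recession direction $(z,v)$ of $Z'$ has $z=0$, hence $v\in E^\perp$. It is orthogonal to $\omega^0$, so the function $\langle v,\cdot\rangle$, which is constant on $W$, vanishes there. As $v\ge0$ and $W$ contains a positive point, $v=0$. Thus $Z'$ is standard, and so is $W'$ by symmetry. Finally,

$$\dim W'=\dim(\Lambda^\perp\cap\mathbf R^{T'})=|T'|-\dim\operatorname{pr}_{T'}\Lambda=|T'|-\dim\Lambda+\dim Z',$$

which is (2.1). ∎

COROLLARY 1. *Write $X\subset\mathbf R^S$ and $Y\subset\mathbf R^T$ in slack coordinates, where the disjoint sets $S,T$ index their facets. Every $(P,Q)\in\mathscr S_k$ has the following property.*

(R) *There are a partition $S\cup T=S'\cup T'$, standard polytopes $Z\subset\mathbf R^{S'}$, $W\subset\mathbf R^{T'}$, and sets $I\subset S\cap S'$, $J\subset T\cap T'$ such that $P=\operatorname{pr}_IZ$, $Q=\operatorname{pr}_JW$, and*

$$\dim Z-\dim W+|T'|=\dim X-\dim Y+|T|.$$

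*Proof.* If a payoff is pulled back along surjections onto the two strategy sets, its saddle points are replaced by their preimages. We may therefore apply Lemma 1 $k$ times, pulling back each payoff along the preceding projections. Take for $I$ the intersection of the first player's $k+1$ index sets, and for $J$ that of the second player's. ∎

**3. The solution sets over simple polytopes.** A polytope is *simple* if every nonempty face of codimension $\mu$ lies in exactly $\mu$ facets. Simplices and their products are examples.

DEFINITION 3. Let $F$ be a nonempty face of $X$.

(a) An affine subspace $L\subset\operatorname{aff}F\times\mathbf R^a$, $a\ge0$, is *proper* if it contains a point $(x^0,z^0)$ with $x^0\in\operatorname{ri}F$ and $z^0>0$. Its *type* is $(a,\dim L)$.

(b) Let $P$ have carrier $F$. A proper subspace $L$ is a *lift* of $P$ if $L\cap(F\times\mathbf R^a_+)$ is bounded and its projection to the first factor is $P$.

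The same terms are used for $Y$.

THEOREM 1. *Let $X$ and $Y$ be simple, and let $P\subset X$, $Q\subset Y$ be nonempty polytopes with carriers $F$, $G$. The following are equivalent.*

(i) *$(P,Q)\in\mathscr S_k$ for some $k$.*

(ii) *$(P,Q)\in\mathscr S_2$.*

(iii) *$P$ and $Q$ have lifts of types $(a,p)$ and $(b,q)$ with*

$$a=\dim Y-\dim F+p-q,\qquad b=\dim X-\dim G+q-p.\tag{3.1}$$

Put $\mu=\dim X-\dim F$ and $\nu=\dim Y-\dim G$. Then (3.1) implies $a+b=\mu+\nu$.

We first show that subspaces satisfying (3.1) can be folded into $X$ and $Y$ so as to give a one-stage solution pair. The three-term payoff in the proof adapts the construction of [3] and [5].

LEMMA 2. *Let $X$ and $Y$ be simple, and let $L\subset\operatorname{aff}F\times\mathbf R^a$ and $M\subset\operatorname{aff}G\times\mathbf R^b$ be proper subspaces whose types $(a,p)$, $(b,q)$ satisfy (3.1). Then there are linear maps $A\colon\mathbf R^a\to\operatorname{dir}X$ and $B\colon\mathbf R^b\to\operatorname{dir}Y$ with the following properties.*

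(a) *For $x\in\operatorname{aff}F$ and $z\ge0$, the point $x+Az$ satisfies the inequalities of all facets containing $F$. The same holds for $B$ and $G$.*

(b) *For all small $\varepsilon>0$, the maps $(x,z)\mapsto x+\varepsilon Az$ on $L$ and $(y,w)\mapsto y+\varepsilon Bw$ on $M$ are injective, and the sets*

$$P_\varepsilon=X\cap\{x+\varepsilon Az\mid (x,z)\in L,\ z\ge0\},$$
$$Q_\varepsilon=Y\cap\{y+\varepsilon Bw\mid (y,w)\in M,\ w\ge0\}$$

*form a pair in $\mathscr S_1$.*

*Proof.* Put $a_1=\min(a,\mu)$ and $b_1=\min(b,\nu)$. From $a+b=\mu+\nu$ we get

$$a-a_1=\nu-b_1,\qquad b-b_1=\mu-a_1.\tag{3.2}$$

By (3.1) we may then define

$$\rho=\dim F+a_1-p=\dim G+b_1-q.$$

We have $\rho\ge0$, because $a_1=a$ or $b_1=b$, while $p\le\dim F+a$ and $q\le\dim G+b$.

Let $s_1,\dots,s_\mu$ be the slacks of the facets containing $F$. Their linear parts are independent. Choose $e_1,\dots,e_\mu\in\operatorname{dir}X$ dual to them. Let $L^0$ be the projection of $L$ to $\operatorname{aff}F$, let $N$ be a complement of $\operatorname{dir}L^0$ in $\operatorname{dir}F$, and put

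$$K=\{z\mid(0,z)\in\operatorname{dir}L\}.$$

Renumber the coordinates of $\mathbf R^a$ so that $z\mapsto(z_1,\dots,z_{a_1})$ has rank $\min(a_1,\dim K)$ on $K$. Let $K_0$ be its kernel in $K$. Since

$$\dim K-a_1=p-\dim L^0-a_1=\dim N-\rho,$$

we have $\dim K_0\le\dim N$. Choose a linear map $A_0\colon\mathbf R^a\to N$ that is injective on $K_0$, and define

$$Az=A_0z+\sum_{j\le a_1}z_je_j.$$

Then (a) holds.

Suppose that $(x,z)\in\operatorname{dir}L$ and $x+\varepsilon Az=0$. The vectors $x$, $A_0z$ and $\sum_{j\le a_1}z_je_j$ lie in independent subspaces, so all three vanish. Hence $z\in K_0$, and so $z=0$. This proves injectivity. Construct $B$ in the same way, using the slacks $t_1,\dots,t_\nu$ of the facets containing $G$.

Write $s=(s_j)_{j>a_1}$ and $t=(t_j)_{j>b_1}$. The image of $L$ has codimension $\rho$ in $\{\xi\in\operatorname{aff}X\mid s(\xi)=0\}$. It is thus given by $s=0$, $\ell=0$ for some affine map $\ell\colon\operatorname{aff}X\to\mathbf R^\rho$. On this image $s_j=\varepsilon z_j$ for $j\le a_1$, and $(z_j)_{j>a_1}$ is an affine function of $\xi$. Extend the latter to an affine map $\alpha$ on $\operatorname{aff}X$. With the corresponding maps $\ell'$ and $\beta$ for $M$ we have

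$$P_\varepsilon=\{\xi\in X\mid s=0,\ \ell=0,\ \alpha\ge0\},\qquad Q_\varepsilon=\{\eta\in Y\mid t=0,\ \ell'=0,\ \beta\ge0\}.$$

Since $M$ is proper, for small $\varepsilon$ there is a point $\eta^0\in Q_\varepsilon$ at which $\beta>0$ and all slacks of $Y$ other than those in $t$ are positive. There is a similar point in $P_\varepsilon$.

By (3.2) we can define

$$f(\xi,\eta)=\langle\alpha(\xi),t(\eta)\rangle-\langle s(\xi),\beta(\eta)\rangle+\langle\ell(\xi),\ell'(\eta)\rangle .$$

Then $f\ge0$ on $P_\varepsilon\times Y$ and $f\le0$ on $X\times Q_\varepsilon$. So the value is zero, and the points of $P_\varepsilon$ and $Q_\varepsilon$ are optimal.

Conversely, let $\xi$ be optimal. From $f(\xi,\eta^0)\ge0$ we get $s(\xi)=0$. The affine map $(t,\ell')$ is surjective, so the image of $Y$ contains a neighbourhood of $(t,\ell')(\eta^0)=0$ in $\mathbf R_+^{\nu-b_1}\times\mathbf R^\rho$. Hence $f(\xi,\cdot)\ge0$ forces $\alpha(\xi)\ge0$ and $\ell(\xi)=0$. Thus $X_f=P_\varepsilon$, and likewise $Y_f=Q_\varepsilon$. ∎

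*Proof of Theorem 1.* Clearly (ii) implies (i).

To obtain (iii) from (i) we use only property (R). Since $Z$ contains a positive point, $I$ indexes precisely the facets of $X$ that do not contain $P$. Hence $F=X\cap\mathbf R^I$, and

$$\operatorname{aff}Z\subset\operatorname{aff}F\times\mathbf R^{S'\setminus I}$$

is a lift of $P$ with $a=|S'|-|I|$ and $p=\dim Z$. Similarly $Q$ has a lift with $b=|T'|-|J|$ and $q=\dim W$. Simplicity gives $|S|-|I|=\mu$ and $|T|-|J|=\nu$. So (R) yields

$$a+b=\mu+\nu,\qquad p-q+b=\dim X-\dim Y+\nu,$$

and these equations are equivalent to (3.1).

Now assume (iii). Let $L$ and $M$ be the lifts, with points $(x^0,z^0)$ and $(y^0,w^0)$ as in Definition 3. The projection of $L$ is $\operatorname{aff}P$. Choose an affine map $\sigma\colon\operatorname{aff}P\to\mathbf R^a$ with graph in $L$ and $\sigma(x^0)=z^0$. Put

$$K=\{z\mid(0,z)\in\operatorname{dir}L\},\qquad V=K^\perp\subset\mathbf R^a.$$

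Boundedness gives $K\cap\mathbf R^a_+=\{0\}$, so $V$ contains a positive vector by the theorem of the alternative. The dual cone of $V\cap\mathbf R^a_+$ is $K+\mathbf R^a_+$. Therefore

$$P=\{x\in X\cap\operatorname{aff}P\mid\langle\sigma(x),v\rangle\ge0\text{ for all }v\in V\cap\mathbf R^a_+\}.\tag{3.3}$$

In the same way $M$ gives $\tau\colon\operatorname{aff}Q\to\mathbf R^b$ and $U\subset\mathbf R^b$.

In the first stage we give each player the multipliers that describe the opponent's set. The spaces

$$\operatorname{aff}P\times U\subset\operatorname{aff}F\times\mathbf R^b,\qquad\operatorname{aff}Q\times V\subset\operatorname{aff}G\times\mathbf R^a$$

are proper. Their types are $(b,p_1)$ and $(a,q_1)$, where

$$p_1=\dim P+\dim Q+b-q,\qquad q_1=\dim P+\dim Q+a-p.$$

As $p_1-q_1=b-a+p-q$, these types again satisfy (3.1). Apply Lemma 2 to them and fix a small $\varepsilon$. We obtain a biaffine $f$ whose solution sets, in the coordinates supplied by the two injections, are

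$$X_f=\{(x,u)\in\operatorname{aff}P\times U\mid u\ge0,\ x+\varepsilon Au\in X\},$$
$$Y_f=\{(y,v)\in\operatorname{aff}Q\times V\mid v\ge0,\ y+\varepsilon Bv\in Y\}.$$

Here $(x,0)$ represents the point $x$ itself, and $(y,0)$ represents $y$. Define

$$g\big((x,u),(y,v)\big)=\langle\sigma(x),v\rangle-\langle u,\tau(y)\rangle,$$

and extend $g$ biaffinely to $X\times Y$. By (3.3) and its analogue, $g\ge0$ on $P\times Y_f$ and $g\le0$ on $X_f\times Q$. So $\mathscr M_{g/f}$ has value zero, and the points of $P$ and $Q$ are optimal.

Let $(x,u)$ be optimal. Playing it against $(y^0,0)$ gives $\langle u,w^0\rangle\le0$. Hence $u=0$ and $x\in X\cap\operatorname{aff}P$. By Lemma 2(a), $(y^0,v)\in Y_f$ for all small $v\in V\cap\mathbf R^a_+$. Playing against these points and using (3.3), we get $x\in P$. The argument for the second player is the same. Thus $(P,Q)$ is the solution pair of $\mathscr M_{g/f}$. ∎

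**4. Limits of one-stage solution sets.** Convergence of pairs of compact sets means Hausdorff convergence of both components.

THEOREM 2. *If $X$ and $Y$ are simple, then $\mathscr S_2$ is the closure of $\mathscr S_1$.*

*Proof.* We use an elementary fact. Suppose that the coefficients of a finite system of affine inequalities converge, and that the limit system has a strict solution. Limits of solutions solve the limit system. Its strict solutions are dense in its solution set, and each of them eventually solves the approximating systems. By convexity, the solution sets therefore converge in the Hausdorff metric if the limit set is bounded or if they are uniformly bounded.

Let $(P,Q)\in\mathscr S_2$, and apply Lemma 2 directly to the lifts $L,M$ of Theorem 1. By part (a) of that lemma, $P_\varepsilon$ is the image of the set of $(x,z)\in L$ such that $z\ge0$ and $x+\varepsilon Az$ satisfies the inequalities of the facets not containing $F$. For $\varepsilon=0$ this system has a strict solution and the bounded solution set $L\cap(F\times\mathbf R^a_+)$. Hence $P_\varepsilon\to P$, and likewise $Q_\varepsilon\to Q$.

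Conversely, let $(P_n,Q_n)\in\mathscr S_1$ converge to $(P,Q)$. By Lemma 1,

$$P_n=\operatorname{pr}_SZ_n,\qquad Q_n=\operatorname{pr}_TW_n$$

with standard polytopes $Z_n,W_n$. After passing to a subsequence, their dimensions and the partition $S'\cup T'$ are independent of $n$.

Let $I$ index the facets of $X$ not containing $P$. For $i\in I$, the maximum of the $i$th coordinate on $Z_n$ has a positive limit. In particular $I\subset S'$. Divide each coordinate in $S'\setminus I$ by its maximum on $Z_n$. (A similar normalization gives the semicontinuity of the nonnegative rank; cf. [2].) The rescaled polytopes are uniformly bounded. Averaging maximizers of the coordinates gives in each of them a point whose coordinates are bounded away from zero, uniformly in $n$.

Pass to a subsequence along which these points converge, together with orthonormal bases of the direction spaces. By the fact above, the rescaled polytopes converge to a standard polytope $Z$ of the same dimension, and

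$$\operatorname{pr}_IZ=\lim\operatorname{pr}_IP_n=P.$$

Treat $W_n$ in the same way. Then $(P,Q)$ has property (R), and the proof of Theorem 1 gives $(P,Q)\in\mathscr S_2$. ∎

**5. Consequences for matrix games.** With more than one stage, the classical dimension relation is replaced by two inequalities.

COROLLARY 2. *Let $X$ and $Y$ be simple. Every $(P,Q)\in\mathscr S_k$, with carriers $F$ and $G$, satisfies*

$$\dim F-\dim P\le\dim Y-\dim Q,\qquad\dim G-\dim Q\le\dim X-\dim P.$$

*If $P=X\cap\operatorname{aff}P$ and $Q=Y\cap\operatorname{aff}Q$, these inequalities are also sufficient for $(P,Q)\in\mathscr S_2$.*

*Proof.* For necessity, insert $\dim P\le p\le\dim P+a$ and $\dim Q\le q\le\dim Q+b$ into (3.1). For sufficiency, take $p=\dim P$ and $q=\dim Q$, and define $a,b\ge0$ by (3.1). Use the lifts $\operatorname{aff}P\times\{(1,\dots,1)\}$ and $\operatorname{aff}Q\times\{(1,\dots,1)\}$. ∎

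In particular, a pair of mixed strategies is the unique solution of some two-stage $m\times n$ matrix game if and only if both supports have at most $\min(m,n)$ elements. With one stage the supports must have equal size.

The *extension complexity* $\operatorname{xc}(\Pi)$ of a polytope $\Pi$ is the least number of facets of a polytope having $\Pi$ as an affine image (cf. Yannakakis [12]).

COROLLARY 3. *Let $\Pi$ be a polytope of dimension $d\ge1$, and let $k\ge2$. Let $N(\Pi)$ be the least $m+n$ such that the first player's solution set in some $k$-stage $m\times n$ matrix game is affinely isomorphic to $\Pi$. Then $N(\Pi)$ is independent of $k$, and*

$$\operatorname{xc}(\Pi)\le N(\Pi)\le\operatorname{xc}(\Pi)+d+2.$$

*Proof.* Independence of $k$ follows from Theorem 1, and the lower bound from Corollary 1.

Let $\Pi$ be an affine image of a standard polytope $Z\subset\mathbf R^s$ of dimension $e$, so that $d\le e<s$. Take simplices $X$ and $Y$ of dimensions $e$ and $s+d-e$. Place a copy $P$ of $\Pi$ in the relative interior of a $d$-dimensional face $F$ of $X$, and let $Q$ be a vertex of $Y$. The graph of the map $\operatorname{aff}Z\to\operatorname{aff}F$ gives a lift of $P$ of type $(s,e)$, and $Q$ has a lift of type $(0,0)$. These satisfy (3.1), and $m+n=s+d+2$. ∎

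For example, the $d$-dimensional cross-polytope is an image of a simplex with $2d$ vertices. It therefore occurs in a two-stage game of size $2d\times(d+2)$. It has $2^d$ facets, so a one-stage game needs $m+n\ge2^d$.

**6. The number of stages over general polytopes.**

THEOREM 3. (i) *For arbitrary polytopes with $d=\dim X+\dim Y\ge1$, we have $\mathscr S_k=\mathscr S_d$ for all $k\ge d$.*

(ii) *For every $r\ge2$ there are a polytope $X$ of dimension $9r-7$ and a simplex $Y$ of dimension $6r-4$ such that $\mathscr S_{r-1}\ne\mathscr S_r$.*

The polytope $X$ in (ii) contains a chain of polygons with very many vertices, which are to be dealt out alternately to the two players. Counting faces will show that this cannot be done in few stages.

All cones below are polyhedral and pointed, and each is regarded in its own linear span. We write $K^*$ for the dual cone and $\phi(K)$ for the number of faces, including $\{0\}$ and $K$. For a face $E$, let $K/E$ be the image of $K$ modulo $\operatorname{span}E$. Its faces correspond to the faces of $K$ containing $E$, and its dual is $K^*\cap E^\perp$.

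We replace polytopes by the cones over them, so that payoffs become bilinear. If $f$ has value zero over cones $U,W$, the cones over its solution sets are

$$U'=\{x\in U\mid f(x,\cdot)\ge0\text{ on }W\},\qquad W'=\{y\in W\mid f(\cdot,y)\le0\text{ on }U\}.\tag{6.1}$$

Conversely, if both cones in (6.1) are nonzero, the value is zero.

DEFINITION 4. We write $K'\preceq K$ if $K'$ is a linear image of the intersection of $K$ with a linear subspace.

LEMMA 3. (a) *The relation $\preceq$ is transitive and is preserved by products and by duality. If $K'\preceq K$, then $\phi(K')\le\phi(K)$.*

(b) *If $K'\preceq K$ and $E'$ is a face of $K'$, then $K$ has a face $E$ with $E'\preceq E$ and $K'/E'\preceq K/E$.*

(c) *$\phi(E)\,\phi(K/E)\le\phi(K)$ for every face $E$ of $K$.*

(d) *Let one stage lead from $U,W$ to $U',W'$, and put $V=W^*$, $V'=(W')^*$. Then there are faces $F$ of $U$ and $H$ of $V$ with*

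$$U'\subset F,\qquad U'\preceq F\times H,\qquad V'\preceq(U/F)\times(V/H).$$

*Proof.* (a) A section of an image is an image of a section, and duality interchanges sections and images. The claim about products is immediate. Faces of a section are sections of faces, and faces of an image are images of faces.

(b) It suffices to treat images and sections separately. If $K'=\pi K$, take $E=K\cap\pi^{-1}E'$. If $K'=K\cap L$, choose $x\in\operatorname{ri}E'$ and let $E$ be its carrier in $K$. Then $E'=E\cap L$ and $\operatorname{span}E'=L\cap\operatorname{span}E$. Comparing the cones of feasible directions at $x$ gives

$$K'+\operatorname{span}E'=(K+\operatorname{span}E)\cap L.$$

So $K'/E'$ is isomorphic to a section of $K/E$.

(c) This expresses the known fact that face lattices are relatively complemented. Given faces $E_0\subset E\subset E_1$, choose a face $H\subset E_1$ maximal with $H\cap E=E_0$. Let $E_2$ be the smallest face containing $H$ and $E$. If $E_2\ne E_1$, some extreme ray of $E_1/H$ lies outside $E_2/H$. The corresponding face $H'$ has $H'\cap E_2=H$, hence $H'\cap E=E_0$, contrary to maximality. So $H$ determines both $E_0$ and $E_1$.

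(d) Subtract the value from the payoff, and write it as $\langle Ax,y\rangle$. Let $F$ and $G$ be the carriers of $U'$ and $W'$, and put $H=V\cap G^\perp$. For $x\in U'$, the functional $Ax\in V$ vanishes on $W'$, hence on $G$. Thus

$$U'=\{x\in F\mid Ax\in H\}\preceq F\times H.$$

Similarly $W'\preceq G\times(U^*\cap F^\perp)$. Now take duals and use $G^*=V/H$. ∎

Let $h$ be the third coordinate of $\mathbf R^3$. A *polygon cone* is the cone over a convex polygon in the plane $h=1$.

LEMMA 4. *Let $C_1,\dots,C_N$ be polygon cones, each with at least $n$ extreme rays. If $\prod_jC_j\preceq D\times B$ and $\dim D=d$, then*

$$\phi(B)\ge2^{-N}n^{N-\lfloor d/3\rfloor}.$$

*Proof.* Choose $n$ extreme rays of $C_j$, and let $\Sigma_j$ consist of the $n^2$ points on them with $h\in\{1,\dots,n\}$. An affine plane contains at most $2n$ of these points. Indeed, either $h$ is constant on it, or it meets each level of $h$ in a line.

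It follows that, for any index set $J$, an affine space of dimension at most $d$ contains at most

$$(2n)^{|J|}\,n^{\lfloor d/3\rfloor}\tag{6.2}$$

points of $\prod_{j\in J}\Sigma_j$. To see this, project to one factor and use induction on $|J|$. If the projection is onto $\mathbf R^3$, there are $n^2$ fibres to consider, each of dimension at most $d-3$. Otherwise there are at most $2n$ fibres.

Write $\prod_jC_j=\pi((D\times B)\cap L)$, and choose a preimage for each of the $n^{2N}$ points of $\prod_j\Sigma_j$. Fix a face $B_0$ of $B$. Let $\Sigma$ be the set of points whose chosen preimage has its second component in $\operatorname{ri}B_0$. Let $J$ be the set of $j$ for which the components $x_j$, $x\in\Sigma$, do not all lie on one ray.

Let $e\in L\cap(\{0\}\times\operatorname{span}B_0)$. For $x\in\Sigma$ and small $\varepsilon$, both points $x\pm\varepsilon\pi e$ lie in $\prod_jC_j$. Since $x_j$ spans an extreme ray, $(\pi e)_j$ is a multiple of $x_j$. Hence $(\pi e)_j=0$ for $j\in J$.

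On $L\cap(\operatorname{span}D\times\operatorname{span}B_0)$, the $J$-components of $\pi$ therefore depend only on the component in $\operatorname{span}D$. So the points $(x_j)_{j\in J}$, $x\in\Sigma$, lie in a space of dimension at most $d$. Each of the other components takes at most $n$ values. By (6.2),

$$|\Sigma|\le2^Nn^{N+\lfloor d/3\rfloor}.$$

Summing over the faces $B_0$ proves the lemma. ∎

*Proof of Theorem 3.* (i) The payoff $f_i$ is constant on $X_i\times Y_i$. If stage $i$ lowers neither dimension, then $f_i$ is constant on $X_{i-1}\times Y_{i-1}$, and the stage can be omitted. At most $d$ stages remain.

(ii) Put $N=2r-1$, $c_0=2^{3r+3N}$ and $c=c_0^{2^r}$. Choose integers

$$M>c,\qquad n>c(2M)^N.\tag{6.3}$$

For $1\le j\le N$ let $C_j$ be a polygon cone with $n_j$ extreme rays, where $n_j=Mn$ for odd $j$ and $n_j=n$ for even $j$.

*Step 1: the problem with $r$ stages.* Let

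$$T=\Big\{z\in\prod_jC_j\ \Big|\ h(z_1)\ge h(z_2)\ge\dots\ge h(z_N)\Big\}.$$

Divide the indices into the blocks $\beta_1=\{1\}$ and $\beta_l=\{2l-2,2l-1\}$, $2\le l\le r$. Let $R_l$ be the projection of $T$ to the block $\beta_l$. Thus $R_1=C_1$, and for $l\ge2$

$$R_l=\{(z,z')\in C_{2l-2}\times C_{2l-1}\mid h(z)\ge h(z')\}.$$

Choose simplicial cones $O_j\supset C_j$ in $\mathbf R^3$ for even $j$, and simplicial cones $O'_l\supset R_l^*$ in $\mathbf R^{3|\beta_l|}$. Let $X$ and $Y$ be bases of the cones

$$U_0=\Big(\prod_{j\text{ even}}O_j\Big)\times T,\qquad W_0=\prod_lO'_l.$$

They have the stated dimensions, and $Y$ is a simplex. Write the points of $U_0$ as $(p,z)$ and those of $W_0$ as $u=(u_1,\dots,u_N)$. Play, in the order $l=r,r-1,\dots,1$, the payoffs

$$g_l=\langle p_{2l},u_{2l}\rangle-\sum_{j\in\beta_l}\langle z_j,u_j\rangle,$$

omitting the first term for $l=r$. We claim that $g_l$ adds exactly the constraints

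$$z_{\beta_l}=0,\qquad u_{\beta_l}\in R_l^*,\qquad p_{2l}\in C_{2l},\qquad u_{2l}=0,$$

the last two being absent for $l=r$.

Assume this for the earlier stages. The two terms of $g_l$ involve different factors of the current cones, so (6.1) can be evaluated for each term separately. In the second term, $z_{\beta_l}$ ranges over $R_l$ and $u_{\beta_l}$ over $O'_l\supset R_l^*$. This gives the first two constraints.

In the first term, $p_{2l}$ ranges over $O_{2l}\supset C_{2l}$ and $u_{\beta_{l+1}}$ over $R_{l+1}^*$. The first player's condition is $(p_{2l},0)\in R_{l+1}$, that is, $p_{2l}\in C_{2l}$. Since already $u_{2l}\in C_{2l}^*$, the second player's condition is $u_{2l}=0$. Both resulting cones are nonzero, and the claim follows.

After $r$ stages we thus obtain a pair $(P,Q)$ whose cones are isomorphic to

$$\prod_{j\text{ even}}C_j\qquad\text{and}\qquad\prod_{j\text{ odd}}C_j^*.\tag{6.4}$$

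*Step 2: following the polygons through another problem.* Suppose that $(P,Q)$ is also reached in $k=r-1$ stages, through cones $U_i,W_i$. Put $V_i=W_i^*$, and let $F_i\subset U_{i-1}$ and $H_i\subset V_{i-1}$ be the faces given by Lemma 3(d).

We define cones $K_w$ for the binary words $w$ of length $i+1$, $0\le i\le k$, such that

$$U_i\preceq\prod_{w=\dots0}K_w,\qquad V_i\preceq\prod_{w=\dots1}K_w.\tag{6.5}$$

The products run over the words of length $i+1$ with the indicated ending. Start with $K_0=U_0$ and $K_1=V_0$. Given (6.5) for $i-1$, apply Lemma 3(b) to $F_i$ and $H_i$. A face of a product is a product of faces, so we obtain a face $K_{w0}$ of every $K_w$. Put $K_{w1}=K_w/K_{w0}$. For the new words we then have

$$F_i\preceq\prod_{w=\dots00}K_w,\quad U_{i-1}/F_i\preceq\prod_{w=\dots01}K_w,\quad H_i\preceq\prod_{w=\dots10}K_w,\quad V_{i-1}/H_i\preceq\prod_{w=\dots11}K_w.\tag{6.6}$$

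Lemma 3(d) now gives (6.5) for $i$.

Consider the words of a given length that begin with $0$, in lexicographic order. Their cones are the successive quotients $E'/E$ of a chain of faces from $\{0\}$ to $U_0$, with repetitions allowed. On a face $E$ of $U_0$, the indices $j$ for which $z_j$ is not identically zero form an initial segment $\{1,\dots,\lambda(E)\}$. Say that $j$ *belongs to* the word of $E'/E$ if $\lambda(E)<j\le\lambda(E')$.

Each chain refines the preceding one. Hence $j$ belongs to exactly one word $w(j)$ of length $k+1$, and among shorter words exactly to its prefixes. Lexicographically,

$$w(1)\le w(2)\le\dots\le w(N).\tag{6.7}$$

A face of $U_0$ is determined by the carriers of its components in the cones $O_j$ and $C_j$, and by which inequalities $h(z_j)\ge h(z_{j+1})$ are tight. Consider a face between $E$ and $E'$. For $j\le\lambda(E)$, its carrier in $C_j$ contains a fixed ray, which leaves at most four choices. For $j>\lambda(E')$, that carrier is $\{0\}$. For the other $j$ there are at most $2n_j+2\le4n_j$ choices. Hence

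$$\phi(K_w)\le c_0\prod_{j\text{ belongs to }w}n_j.\tag{6.8}$$

This also holds, with an empty product, for words beginning with $1$, since $V_0$ is simplicial of dimension $3N$. There are at most $2^r$ words of each length. When the bounds (6.8) are multiplied, the constant is therefore at most $c$.

*Step 3: the last letters.* Let $\Gamma$ be the set of $j$ for which $w(j)$ ends in $1$. Counting faces in (6.4) and (6.5) gives

$$(Mn)^r\le c\prod_{j\in\Gamma}n_j,\qquad n^{r-1}\le c\prod_{j\notin\Gamma}n_j.$$

By (6.3), the first inequality forces $|\Gamma|\ge r$ and the second $|\Gamma|\le r$. As $M>c$, the first then excludes even indices from $\Gamma$. So $w(j)$ ends in $1$ exactly when $j$ is odd.

In particular, the inequalities (6.7) are strict, and no $w(j)$ consists of zeros only. Since each $w(j)$ begins with $0$, it contains the consecutive letters $01$ at least once.

*Step 4: the dimension count.* Fix $i$ with $1\le i\le k$. Let $\delta_i$ be the number of $j$ whose word of length $i+1$ ends in $01$. Put $D=U_{i-1}/F_i$, and let $B$ be the product of the $K_w$ over the words of length $i+1$ not ending in $01$. By Lemma 3(d), (6.6) and (6.8),

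$$U_i\times V_i\preceq D\times B,\qquad\phi(B)\le c(Mn)^{N-\delta_i}.$$

Such a relation persists through the later stages. Indeed, if $\Omega=U_i\times V_i$, Lemma 3(d) gives $U_{i+1}\times V_{i+1}\preceq E\times(\Omega/E)$ for a face $E$ of $\Omega$. By Lemma 3(b), there are faces $D_0$ of $D$ and $B_0$ of $B$ with

$$U_{i+1}\times V_{i+1}\preceq(D_0\times D/D_0)\times(B_0\times B/B_0).$$

The first factor has the same dimension as $D$. By Lemma 3(c), the second has at most $\phi(B)$ faces.

We repeat this up to stage $k$, where $U_k\times V_k\cong\prod_jC_j$ by (6.4). Lemma 4 yields

$$2^{-N}n^{N-\lfloor(\dim D)/3\rfloor}\le cM^Nn^{N-\delta_i}.$$

By (6.3) and $U_i\subset F_i$ it follows that

$$3\delta_i\le\dim D\le\dim U_{i-1}-\dim U_i.$$

Since $\dim U_0-\dim U_k=3N$, we get $\sum_i\delta_i\le N$.

This sum counts all occurrences of $01$ in the words $w(j)$. By Step 3, each word therefore contains $01$ exactly once. For odd $j$ this means that

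$$w(j)=0^a1^{k+1-a}\quad\text{for some }a\text{ with }1\le a\le k.$$

There are only $k=r-1$ such words, but the $r$ odd indices have distinct words. This contradiction shows that $(P,Q)\notin\mathscr S_{r-1}$. ∎

**7. A note on quadratic payoffs.** In [7, §5] the payoffs are concave-convex quadratic functions. If these are admitted over polytopes, the reduction to two stages fails.

THEOREM 4. *There are a simplex $X$, a tetrahedron $Y$, and a three-stage problem over $X\times Y$ with concave-convex payoffs of degree at most two, whose solution pair is not that of any two-stage problem over $X\times Y$ with such payoffs.*

*Proof.* Let $f$ be such a payoff over two polytopes, with a saddle point $(x^*,y^*)$. Write

$$f=\bar f+\langle x-x^*,A(x-x^*)\rangle+\langle y-y^*,B(y-y^*)\rangle,$$

where $\bar f$ is biaffine and $-A$, $B$ are symmetric and positive semidefinite. If $x\in X_f$, then $f(\cdot,y^*)$ is constant on $[x,x^*]$, so $A(x-x^*)=0$. Whenever this equation holds, $f$ and $\bar f$ have the same gradient at $(x,y^*)$. Saddle points of concave-convex functions are characterized by first-order conditions. Hence

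$$X_f=X_{\bar f}\cap(x^*+\ker A),$$

and similarly for $Y_f$. So a stage imposes on each player only equations and at most one inequality for every vertex of the opponent's set.

Let $X$ be a simplex with $m$ vertices and $Y$ a tetrahedron. Then $X_1$ and $Y_1$ have at most $m+4$ facets each. Since $\dim Y_1\le3$, Euler's formula shows that $Y_1$ has at most $2m+4$ vertices. So $X_2$ has at most $3m+8$ facets.

On the other hand, the regular $n$-gon has extension complexity $s=O(\log n)$ (Ben-Tal and Nemirovski [1]; Fiorini, Rothvoß and Tiwary [4]). Its cone can therefore be written as $C=\pi(L\cap\mathbf R^s_+)$, where $L$ is a linear subspace and $\pi$ vanishes at no nonzero point of $L\cap\mathbf R_+^s$. Choose simplicial cones $O\supset C$ and $O'\supset C^*$ in $\mathbf R^3$. Let $X$ and $Y$ be bases of $O\times\mathbf R^s_+$ and $O'\times\mathbf R_+$, with points $(p,z)$ and $(u,t)$, and put

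$$f_1=-\operatorname{dist}(z,L)^2,\qquad f_2=-\langle\pi z,u\rangle,\qquad f_3=\langle p,u\rangle.$$

The first stage imposes $z\in L$. By (6.1), the second imposes $z=0$ and $u\in C^*$, and the third imposes $p\in C$ and $u=0$. Thus $X_3$ is an $n$-gon, while $m=s+3$. For large $n$ we have $n>3m+8$. ∎

REFERENCES

1. A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., **26** (2001), 193–205.
2. C. Bocci, E. Carlini and F. Rapallo, *Perturbation of matrices and nonnegative rank with a view toward statistical models*, SIAM J. Matrix Anal. Appl., **32** (2011), 1500–1512.
3. H. F. Bohnenblust, S. Karlin and L. S. Shapley, *Solutions of discrete, two-person games*, Contributions to the Theory of Games I, Ann. of Math. Studies 24, Princeton, 1950, 51–72.
4. S. Fiorini, T. Rothvoß and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom., **48** (2012), 658–668.
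5. D. Gale and S. Sherman, *Solutions of finite two-person games*, Contributions to the Theory of Games I, Ann. of Math. Studies 24, Princeton, 1950, 37–49.
6. A. J. Goldman and A. W. Tucker, *Theory of linear programming*, Linear Inequalities and Related Systems, Ann. of Math. Studies 38, Princeton, 1956, 53–97.
7. J. Hartung, *On two-stage minimax problems*, Pacific J. Math., **102** (1982), 355–368.
8. R. K. Martin, *Using separation algorithms to generate mixed integer model reformulations*, Oper. Res. Lett., **10** (1991), 119–128.
9. H. D. Mills, *Marginal values of matrix games and linear programs*, Linear Inequalities and Related Systems, Ann. of Math. Studies 38, Princeton, 1956, 183–193.
10. S. Rass, S. König, S. Schauer, V. Bürgin, J. Epperlein and F. Wirth, *On game theory using stochastic tail orders*, arXiv:2108.00680.
11. P. Wolfe, *Determinateness of polyhedral games*, Linear Inequalities and Related Systems, Ann. of Math. Studies 38, Princeton, 1956, 195–198.
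12. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., **43** (1991), 441–466.
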